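# Nearly Tight Bounds for Densest Subgraph with Private Disjoint-Star Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the *adaptive disjoint-star* framework of Cohen-Addad, Epasto, Kaplan, Komlós and Lattanzi extends beyond community detection. An algorithm in this framework flips edges and non-edges at a fixed rate, and then counts neighbors on large disjoint stars. Its authors ask whether densest subgraph can be made private in this way. We answer the question for $1/\mathrm{polylog}(n)\le\varepsilon\le1$ and $1/\mathrm{poly}(n)\le\delta\le 1/n$.

For every fixed approximation ratio $\alpha>1$, the best additive error of a disjoint-star algorithm is $\widetilde\Theta(n^{1/4})$. The lower bound allows unlimited adaptivity and computation. More generally, allow $r$ flipping rates, fixed in advance, with each ordered pair still read at most once. For $\alpha$ bounded away from $1$, the best error is $(n/\alpha^{4r+2})^{1/(3r+1)}$ up to polylogarithmic factors, whenever this quantity is at least $\ln^5 n$. In contrast, two disjoint-star passes over independently flipped graphs achieve polylogarithmic error.

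## 1 Introduction

Finding a densest subgraph is a basic way to extract a community from a network. The density of a vertex set $S$ is $\rho(S)=|E(S)|/|S|$, and $\rho^*$ denotes its maximum. The set $S$ is an $(\alpha,\beta)$-approximation if $\rho(S)\ge\rho^*/\alpha-\beta$. Under edge differential privacy some additive error is unavoidable, but algorithms designed for the problem keep it polylogarithmic [2–5].

A more general route to privacy is to perturb the input and run an ordinary algorithm on the result. Randomized response does this at the price of distorting densities by about $\sqrt n$. Cohen-Addad, Epasto, Kaplan, Komlós and Lattanzi [1] showed that much less noise suffices when access to the graph is restricted. If an algorithm only counts neighbors on disjoint stars with at least $\ell$ leaves, a flipping probability of $\widetilde O(1/\ell)$ makes it private. They used this to recover stochastic block models in near-linear time, and proposed densest subgraph as a next application.

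The proposal is natural, since standard algorithms for the problem use nothing but degree counts. We show that the framework nevertheless forces polynomial error, and we determine the exponent. To see whether the single noise level is to blame, we also allow $r$ flipping rates, each with its own minimum star size. The class of [1] is the case $r=1$. Let

$$\Phi_r(n,\alpha)=\left(n/\alpha^{4r+2}\right)^{1/(3r+1)}.$$

**Theorem 1** (Informal version of Theorems 8, 11 and 12). *Let $1/\mathrm{polylog}(n)\le\varepsilon\le1$ and $1/\mathrm{poly}(n)\le\delta\le1/n$, and fix $\eta>0$.*

1. *If $\alpha\ge1$ and $\Phi_r(n,\alpha)\ge\ln^5n$, every disjoint-star algorithm with $r$ rates fixed in advance and ratio $\alpha$ has additive error $\widetilde\Omega(\Phi_r(n,\alpha))$.*
2. *If $\alpha\ge1+\eta$, a polynomial-time algorithm of this kind has additive error $\widetilde O(1+\Phi_r(n,\alpha))$.*
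3. *Two disjoint-star passes, on graphs flipped independently at the same rate, give a $(1+\eta,\widetilde O(1))$-approximation.*

For constant ratios, the framework of [1] therefore improves the $\sqrt n$ of randomized response to $n^{1/4}$ and no further. It reaches polylogarithmic error only at ratio $\widetilde\Omega(n^{1/6})$. Additional rates help slowly: at constant ratio the errors are $n^{1/4},n^{1/7},n^{1/10},\dots$, and polylogarithmic error takes $\Theta(\log n/\log\log n)$ rates. Reading pairs a second time, with fresh flips, removes the obstruction.

**Technical overview.** The minimum star size creates two sources of error. Counting neighbors in a set of size $s\gg\ell$ incurs flipping noise of about $\sqrt{s/\ell}$. A set of size $s\ll\ell$ must be padded with other vertices, and unknown edges to the padding can contribute noise of about $\sqrt\ell$. The worst cases balance at $\ell=\sqrt n$.

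In Section 4 we show that adaptivity cannot avoid this tradeoff. We find a scale $a$ far from every available star size, and plant a dense set $K$ inside a known set $A$ of size $a$. Random edges from $A$ to the remaining vertices make all padding noisy. The key step is that, as long as no star has met $K$ unusually often, the transcript is insensitive to removing a whole *vertex* from $K$. A switching argument then shows that the next star, or the output, does not meet $K$ unusually often either. An edge may be read from both endpoints, which correlates the answers, and Section 3 provides the tool that removes this correlation.

In Section 5 we give the algorithms. Each round spends a fresh random sample of the pairs to estimate degrees. Padding noise is large only at vertices of high degree, so it can be charged to the density of the whole graph. With a second pass, the padding can be measured separately and subtracted.

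**Additional related work.** Private densest subgraph was studied in [2, 3] and, under local edge privacy, in [4]. Dinitz, Kale, Lattanzi and Vassilvitskii [5] achieve $\alpha=1$ with polylogarithmic error even locally, and [6] gives matching logarithmic bounds under central pure privacy. Our lower bound thus separates disjoint-star algorithms from general locally private ones. A polynomial lower bound is known for exact core decomposition by one-round local protocols [7], whereas our model has no limit on rounds.

Several ingredients come from earlier work. The switching argument is a form of the principle that privacy prevents overfitting in adaptive data analysis [8]. Lemma 4 is advanced composition with adaptively chosen parameters [9, 10], and Lemma 5 is the usual analysis of binomial noise [11, 1]. Our algorithms adapt proportional allocation [12], parallel peeling [13] and edge sampling [14].

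## 2 Preliminaries

Let $G=(V,E)$ be an undirected graph on $n$ vertices, with $n$ sufficiently large. An *arc* is an ordered pair of distinct vertices, and it is *present* if the corresponding edge belongs to $G$. Put

$$L=\ln n,\qquad \nu=96\ln(2/\delta)/\varepsilon^2 .$$

Throughout, $\varepsilon$ and $\delta$ are as in Theorem 1, so $96L\le\nu\le\mathrm{polylog}(n)$. The notation $\widetilde O$ hides polylogarithmic factors and dependence on the constant $\eta$.

**Definition 2** ($r$-rate disjoint-star algorithm). Fix positive integers $\ell_1,\dots,\ell_r$ that do not depend on the edges of $G$, and let $p_i=\min\{\nu/\ell_i,1/2\}$. Obtain $H_i$ from $G$ by flipping every arc independently with probability $p_i$.

A *query* specifies an index $i$, a center $u$, and a leaf set $S\subseteq V\setminus\{u\}$ with $|S|\ge\ell_i$. It *reads* the arcs $\{u\}\times S$ and returns the number of them present in $H_i$. The algorithm accesses $G$ only through adaptively chosen queries, and reads each arc at most once in total.

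The flipping probability is that of [1]. Definition 2 allows both $(u,w)$ and $(w,u)$ to be read, which strengthens the lower bound. Our $r$-rate algorithms read each *unordered* pair at most once. An edge then affects a single answer, so they are $(\varepsilon,\delta)$-differentially private by the argument of [1, Section 3].

Distributions $P,Q$ are **$(\Lambda,\xi)$-close** if $P(\mathcal E)\le\Lambda Q(\mathcal E)+\xi$ and $Q(\mathcal E)\le\Lambda P(\mathcal E)+\xi$ for every event $\mathcal E$. Closeness is preserved by post-processing and by mixing with common weights. The ends of a chain of $m$ such relations are $(\Lambda^m,m\Lambda^m\xi)$-close.

For a bit $x$, the variable $\mathsf{RR}_{\Lambda,\xi}(x)$ equals $(\mathrm{leak},x)$ with probability $\xi$. Otherwise it equals $x$ or $1-x$, with odds $\Lambda:1$.

**Lemma 3** ([15]; see also [16]). *If distributions $P_0,P_1$ on a finite set are $(\Lambda,\xi)$-close, there is a randomized map $\Psi$ with $\Psi(\mathsf{RR}_{\Lambda,\xi}(x))\sim P_x$ for $x=0,1$.*

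We prove the next lemma in Appendix A.

**Lemma 4.** *Let $P,Q$ be processes generating sequences of length $t$ over a finite alphabet, and let $\mathcal E$ be a set of such sequences. Suppose that after each proper prefix $y$ of a member of $\mathcal E$, the two laws of the next term are $(e^{\kappa(y)},\xi)$-close. Suppose also that $\sum_y\kappa(y)^2\le L^{-2}$ along each member of $\mathcal E$. Then*

$$P(\mathcal E)\le e\,Q(\mathcal E)+t\xi+e^{-L^2/8}.$$

We use the Chernoff and Bernstein inequalities in their standard forms.

## 3 What a degree query reveals

In this section we bound the influence of a few arcs on one answer. The first lemma is proved in Appendix B.

**Lemma 5.** *Let $Z\sim\mathrm{Bin}(N,p)$ with $p\le1/2$ and $M=Np$, and let $0<\theta<1$. Let $(W,W')$ be integer-valued and independent of $Z$, with $|W-W'|\le1$. Then $W+Z$ and $W'+Z$ are $\big(\frac{1+\theta}{1-\theta},\,4e^{-\theta^2M/3}\big)$-close. The same holds with $-Z$ in place of $Z$.*

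Every query with leaf set $S$ and rate $p<1/2$ has $|S|p\ge96L$. For such a query define

$$\Lambda_S=1+18\sqrt{96L/(|S|p)}\le19 .$$

If $p=1/2$, set $\Lambda_S=1$.

**Lemma 6.** *Consider a query with leaf set $S$.*

*(a) Its answers on two inputs differing in one arc are $(\Lambda_S,n^{-12})$-close.*

*(b) Suppose $j$ of its arcs are present independently, each with probability at most $\Gamma$, and the others are fixed. If $\kappa:=j\Gamma(\Lambda_S-1)\le1$, the answer is $(e^\kappa,3n^{-11})$-close to the answer with these $j$ arcs absent.*

*Proof.* If $p=1/2$, the law of the answer does not depend on the input. Assume $p<1/2$.

(a) At least $(|S|-1)/2$ of the other arcs have a common value. Up to a constant and a sign, they contribute a binomial variable with mean $M\ge\frac{47}{96}|S|p$. Apply Lemma 5 with $\theta=0.9\sqrt{96L/(|S|p)}$. Then $\theta^2M/3\ge12.6L$ and $\frac{1+\theta}{1-\theta}\le1+20\theta=\Lambda_S$.

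(b) Write $\Lambda=\Lambda_S$. Let $I$ be the number of present arcs among the $j$, and let $P_i$ be the law of the answer when $I=i$. Chaining (a) gives

$$\Lambda^{-i}P_0(\mathcal E)-n^{-11}\le P_i(\mathcal E)\le\Lambda^i\big(P_0(\mathcal E)+n^{-11}\big).$$

Average over $I$. Independence gives $\mathbb E\Lambda^I\le e^\kappa\le3$, and Jensen's inequality gives $\mathbb E\Lambda^{-I}\ge\Lambda^{-j\Gamma}\ge e^{-\kappa}$. ∎

The next lemma says that the edges at a vertex remain random after their other endpoints have been queried.

**Lemma 7.** *Fix $u\in V$ and $W\subseteq V\setminus\{u\}$. Suppose the indicators $X_w$ of the edges $\{u,w\}$, $w\in W$, are independent $\mathrm{Bernoulli}(q)$ variables, and the rest of $G$ is fixed. Independently give each $w\in W$ a tag $\mathsf{RR}_{19,n^{-12}}(X_w)$.*

*(a) Queries with centers other than $u$ can be answered from the tags and the fixed part of $G$, without changing the law of the transcript. This remains true if some queries treat specified arcs as absent.*

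*(b) With probability at least $1-n^{-11}$, no tag leaks. Conditioned on any such tags, the $X_w$ are independent, and $\Pr[X_w=1]\in[q/19,19q]$ depends only on the tag of $w$.*

*Proof.* A query centered at $w\ne u$ involves at most one of the random edges, through the arc $(w,u)$. By Lemmas 6(a) and 3, its answer can be generated from the tag of $w$. That arc is read at most once. Hence, given $X$, the tag is independent of the earlier transcript, and the simulated answer has the correct conditional law. This proves (a).

Part (b) follows from a union bound and Bayes' rule. ∎

After conditioning on the tags, $X_w$ affects only the query that reads $(u,w)$. It is therefore fresh randomness when that query is made.

## 4 Lower bound

We now prove our main result.

**Theorem 8.** *Let $r\ge1$ and $\alpha\ge1$ satisfy $\Phi_r(n,\alpha)\ge L^5$, and let $\beta=\Phi_r(n,\alpha)/L^3$. For every $r$-rate disjoint-star algorithm, there is an $n$-vertex graph on which it returns an $(\alpha,\beta)$-approximation with probability at most $1/n$.*

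### 4.1 The hard distribution

Put $\mu=1/(2000\alpha)$ and $k=\beta/\mu$, so that $k\ge\beta\ge L^2$. At a scale $a$, call a star size $\ell$

- **coarse** if $\ell\ge akL^2/\mu$;
- **fine** if $\max\{\ell,1/\mu\}\le a/(k^2L^5)$.

Consider the scales $a_j=\lceil k/\mu\rceil\lceil k^3L^7/\mu\rceil^j$ for $0\le j\le r$. They are all at most $n$, since

$$a_r\le2^{r+1}\beta^{3r+1}L^{7r}\mu^{-(4r+2)}=n\cdot2^{r+1}2000^{4r+2}L^{-2r-3}\le n$$

for large $n$, uniformly in $r$.

A size that is not coarse at $a_j$ is fine at every later scale. So each $\ell_i$ is neither coarse nor fine at no more than one of the $r+1$ scales. Fix a scale $a$ at which every $\ell_i$ is coarse or fine, and call each query coarse or fine according to its index.

Fix $A\subseteq V$ with $|A|=a$, and draw $G$ as follows, with all choices independent.

1. Put each vertex of $A$ into $K$ with probability $\mu$.
2. Join each pair inside $K$ with probability $\gamma=k/(\mu a)\le1$.
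3. Join each pair between $A$ and $V\setminus A$ with probability $\pi=\mu k/a\le\mu^2$.

There are no other edges. By averaging, it suffices to treat deterministic algorithms. A transcript is then a sequence of at most $n^2$ answers, which we pad with dummy symbols after the algorithm halts.

Call a set $S$ **$K$-typical** if

$$|S\cap K|\le50\big(\mu|S\cap A|+L\big).$$

Removing a vertex from $K$ preserves this property.

### 4.2 Hiding one vertex

Let $P_K$ be the law of the first $t\le n^2$ answers, conditioned on $K$.

**Lemma 9.** *Let $v\in K$ and $|K|\le2\mu a$. Let $\mathcal E$ be a set of length-$t$ transcripts in which every queried leaf set is $K$-typical. Then*

$$P_K(\mathcal E)\le e^3P_{K\setminus\{v\}}(\mathcal E)+n^{-8}.$$

*Proof.* Call the arcs between $v$ and $K\setminus\{v\}$, in both directions, *special*. Draw $G$ given $K$, and let $G^-$ be $G$ without the special arcs. We compare four experiments.

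| Experiment | Queries answered from $G^-$ in place of $G$ |
|---|---|
| $Q_0$ | none |
| $Q_1$ | coarse queries |
| $Q_2$ | coarse queries, and fine queries centered at $v$ |
| $Q_3$ | all queries |

Then $Q_0=P_K$ and $Q_3=P_{K\setminus\{v\}}$. It suffices to prove, for $i=0,1,2$, that

$$Q_i(\mathcal E)\le e\,Q_{i+1}(\mathcal E)+O(n^{-9}).\tag{1}$$

*Coarse queries ($i=0$).* The degree of $v$ inside $K$ has mean at most $2k$. It exceeds $4k$ with probability at most $e^{-2k/3}$. Condition on a graph $G[A]$ in which it does not, so that at most $8k$ special arcs are present. We hide them from coarse queries one at a time.

Consider the step that hides an arc $(u,u')$, where $u\in A$. Condition also on all edges other than those between $u$ and $V\setminus A$. Apply Lemma 7 with $W=V\setminus A$, and condition on tags that do not leak. The experiments before and after the step now differ only in how they answer a coarse query reading $(u,u')$. There is at most one such query.

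If its minimum size is $\ell$, this query has at least $\ell-a\ge\ell/2$ leaves outside $A$. At least $\ell/4$ of them share a tag. Their edges to $u$ are independent of the past and affect no later answer. Each is present with a common probability in $[\pi/19,1/2]$, and flipping keeps the probability in this interval. These leaves thus contribute an independent binomial variable with mean

$$M\ge\ell\pi/76\ge k^2L^2/76 .$$

By Lemma 5 with $\theta=1/(24k)$, the two answers are $(e^{1/(8k)},n^{-12})$-close. The earlier transcript has the same law in both experiments, and the later transcript is a common post-processing. After accounting for leaks, the step is $(e^{1/(8k)},2n^{-11})$-close. Chaining at most $8k$ steps proves (1) for $i=0$.

If no size is fine, then $Q_1=Q_2=Q_3$ and we are done. Otherwise the definition of fine gives

$$\gamma^2|K|\le\frac{2k^2}{\mu a}\le2L^{-5},\qquad \frac1{p_i}\le2\ell_i\le\frac{2a}{k^2L^5}\quad\text{for every fine }\ell_i.\tag{2}$$

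*Fine queries centered at $v$ ($i=1$).* Condition on $G^-$. Apply Lemma 7 with $u=v$ and $W=K\setminus\{v\}$, and condition on tags that do not leak. Only fine queries centered at $v$ now have different laws in $Q_1$ and $Q_2$.

For such a query with leaf set $S$ and rate $p$, we use Lemma 6(b) with $j=|S\cap K|$ and $\Gamma=19\gamma$. Its parameter $\kappa$ is zero if $j=0$ or $p=1/2$. Otherwise $|S|p\ge96L$, and for typical $S$,

$$\kappa^2=O\!\left(\frac{\gamma^2Lj^2}{|S|p}\right)=O\!\left(\frac{\gamma^2\mu^2L\,|S\cap A|}{p}+\gamma^2L^2\right).$$

The leaf sets at $v$ are disjoint. Their intersections with $A$ therefore have total size at most $a$, and at most $|K|$ of them meet $K$. Using $\gamma\mu=k/a$ and (2), along every transcript in $\mathcal E$ we get

$$\sum\kappa^2=O(L^{-4}+L^{-3})\le L^{-2}.$$

In particular each $\kappa\le1$, as Lemma 6(b) requires. Lemma 4 with $\xi=3n^{-11}$, averaged over the conditioning, proves (1) for $i=1$.

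*The remaining fine queries ($i=2$).* Condition on $G^-$ only. In $Q_2$, an edge $\{u,v\}$ with $u\in K\setminus\{v\}$ affects at most one answer, that of a fine query reading $(u,v)$. For this query, Lemma 6(b) applies with $j=1$ and $\kappa\le18\gamma$. Hence $\sum\kappa^2\le324\gamma^2|K|\le L^{-2}$, and Lemma 4 proves (1) for $i=2$. ∎

### 4.3 Proof of the lower bound

Lemma 9 assumes that the stars so far are typical. We use it to show that they remain so.

**Lemma 10.** *With probability $1-O(n^{-3})$, every queried leaf set and the output are $K$-typical.*

*Proof.* List the leaf sets as $S_1,S_2,\dots$, followed by the output and then by empty sets. Let $\mathcal G_t$ be the event that $|K|\le2\mu a$ and $S_1,\dots,S_t$ are typical. Since $\mu a\ge k\ge L^2$, we have $\Pr[\mathcal G_0]\ge1-e^{-L^2/3}$.

Fix $t$. The set $S=S_{t+1}$ is determined by the first $t$ answers. Define

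$$q_{j,s}=\Pr\big[\mathcal G_t,\ |S\cap A|=s,\ |S\cap K|=j\big].$$

For $v\in K$, let $\mathcal E_{K,v}$ be the set of transcripts that satisfy this event for the given $K$ and have $v\in S$. Counting the vertices of $S\cap K$ and applying Lemma 9 gives, for $j\ge1$,

$$
\begin{aligned}
j\,q_{j,s}&=\sum_v\sum_{K\ni v}\Pr[K]\,P_K(\mathcal E_{K,v})\\
&\le\frac{e^3\mu}{1-\mu}\sum_v\sum_{K\ni v}\Pr[K\setminus\{v\}]\,P_{K\setminus\{v\}}(\mathcal E_{K,v})+n^{-7}\\
&\le25\mu s\,q_{j-1,s}+n^{-7}.
\end{aligned}
$$

For the last line, a transcript in $\mathcal E_{K,v}$, together with the planted set $K\setminus\{v\}$, satisfies the event defining $q_{j-1,s}$. Each such pair arises from at most $s$ choices of $v\in S\cap A$.

Thus $q_{j,s}\le q_{j-1,s}/2+n^{-7}$ whenever $j\ge\max\{1,50\mu s\}$. For $j>50(\mu s+L)$, iterating gives

$$q_{j,s}\le2^{-\lfloor50L\rfloor}+2n^{-7}\le3n^{-7}.$$

Summing over $j$ and $s$ shows that $\Pr[\mathcal G_t\setminus\mathcal G_{t+1}]=O(n^{-5})$. Summing over $t\le n^2$ finishes the proof. ∎

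*Proof of Theorem 8.* By Chernoff bounds, the following hold except with probability $e^{-\Omega(L^2)}$:

- $\rho(K)\ge k/4$;
- all degrees inside $K$ are at most $4k$;
- every vertex outside $A$ has degree at most $2a\pi=2\beta$.

Let the output $S$ be typical, as Lemma 10 provides, and put $j=|S\cap K|$. Edges with an endpoint outside $A$ contribute at most $2\beta$ to $\rho(S)$. All other edges lie in $S\cap K$, and there are at most $\min\{2kj,j^2/2\}$ of them.

If $\mu|S|\ge L$, then $j\le100\mu|S|$, so these edges contribute at most $200\mu k=200\beta$. Otherwise $j\le100L$, and they contribute at most $j/2\le50L\le200\beta$. Hence $\rho(S)\le202\beta$, while

$$\rho^*/\alpha-\beta\ge k/(4\alpha)-\beta=499\beta .$$

The algorithm thus succeeds with probability $O(n^{-3})\le1/n$ on the random graph, and hence on some fixed graph. ∎

## 5 Matching algorithms

We now show that Theorem 8 is tight up to polylogarithmic factors, and that it fails once a second pass is allowed. Fix a constant $\eta\in(0,1/10]$.

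**Theorem 11.** *For every $r\ge1$ and $\alpha\ge1+\eta$, there is a polynomial-time, $(\varepsilon,\delta)$-differentially private $r$-rate disjoint-star algorithm that returns an $(\alpha,\widetilde O(1+\Phi_r(n,\alpha)))$-approximation with probability at least $1-1/n$.*

**Theorem 12.** *There is a polynomial-time, $(2\varepsilon,2\delta)$-differentially private algorithm that returns a $(1+\eta,\widetilde O(1))$-approximation with probability at least $1-1/n$. It consists of two $1$-rate disjoint-star passes with the same star size and independent flips.*

### 5.1 Estimating weighted degrees

The algorithms use at most $T=\lceil L^4\rceil$ rounds. Put $\phi=\eta/(6T)$. In each round, every unused pair $\{u,w\}$ independently receives one of the six labels

$$(u,0),\ (u,+),\ (u,-),\ (w,0),\ (w,+),\ (w,-),$$

each with probability $\phi$, or no label. A labeled pair becomes used.

Let $G_t$ consist of the edges unused at the start of round $t$. Let $G_\infty$ consist of those unused after all $T$ rounds of labels, and let $\rho'$ be its maximum density. Each pair survives independently with probability at least $1-\eta$. So, with probability $1-n^{-5}$, every vertex retains at least $3n/4$ unused pairs and

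$$\rho'\ge(1-2\eta)\rho^*-\widetilde O(1).\tag{3}$$

Before the labels of round $t$ are drawn, the algorithm chooses a set $U$ of centers. For each $u\in U$ it chooses weights $x_{uw}\in[0,1]$ and an available size $\ell_u\in[\nu L,\phi n/2]$, with rate $p_u=\nu/\ell_u\le1/4$. Define

$$s_u=\sum_{w\ne u}x_{uw},\qquad \lambda_u=\sum_{\{u,w\}\in G_t}x_{uw},\qquad z_u=1+\frac{s_u}{\ell_u}+\frac{\ell_u\deg_G(u)}n .$$

The last two terms of $z_u$ account for flipping noise and padding noise.

**Lemma 13.** *Reading only pairs labeled in the current round, each at most once, one can compute estimates $\hat\lambda_u,\bar\lambda_u$ such that, with probability $1-n^{-2}$, in all rounds*

$$\lambda_u\le\bar\lambda_u\le(1+3\eta)\lambda_u+\widetilde O(\sqrt{z_u})\quad\text{for all }u\in U,\tag{4}$$

$$\Big|\sum_{u\in U}(\hat\lambda_u-\lambda_u)\Big|\le\widetilde O\Big(\sqrt{\textstyle\sum_{u\in U}(\lambda_u+z_u)}\Big).\tag{5}$$

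*With two passes, (4) can be achieved with $z_u$ replaced by $1$.*

*Proof.* If $\{u,w\}$ is labeled $(u,0)$, put $w$ in $J_u^0$ with probability $x_{uw}$. If it is labeled $(u,\pm)$, put $w$ in $J_u^\pm$ with probability $2\ell_u/(\phi n)$.

If some $|J_u^\pm|<\ell_u$, halt and output $V$. While $u$ has at least $3n/4$ unused pairs, these sets have expected size at least $3\ell_u/2$, so halting has probability $e^{-\Omega(L^2)}$. We analyze the process without halting and add this failure probability.

Query the leaf sets $J_u^0\cup J_u^+$ and $J_u^-$, obtaining $Y_u^+$ and $Y_u^-$. Set

$$\hat\lambda_u=\frac{Y_u^+-Y_u^--p_u\big(|J_u^0|+|J_u^+|-|J_u^-|\big)}{(1-2p_u)\phi}.$$

Condition on the earlier rounds. The two paddings cancel in expectation, so $\mathbb E\hat\lambda_u=\lambda_u$. Moreover,

$$v_u:=\mathbb E[Y_u^++Y_u^-]\le\lambda_u+p_us_u+\frac{4\ell_u}n\big(p_un+\deg_G(u)\big)\le\lambda_u+4\nu z_u .$$

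Each pair has at most one label. Hence, for any $U'\subseteq U$, the sum $\sum_{u\in U'}\hat\lambda_u$ has one independent term per pair, of absolute value at most $2/\phi$. A bit $H$ flipped at rate $p$ satisfies $\mathbb E(H-p)^2\le\mathbb EH$, so the sum has variance at most $4\phi^{-2}\sum_{u\in U'}v_u$. By Bernstein's inequality, with probability $1-n^{-10}$ its error is

$$O\Big(\phi^{-1}\sqrt{L\big(L+\textstyle\sum_{u\in U'}v_u\big)}\Big).$$

Taking $U'=U$ proves (5). We also use this bound for each singleton. By Chernoff bounds, $Y_u^++Y_u^-+L$ is within a constant factor of $v_u+L$ with probability $1-n^{-10}$. For a large enough constant $C$, the estimate

$$\bar\lambda_u=\hat\lambda_u+C\phi^{-1}\sqrt{L(Y_u^++Y_u^-+L)}$$

therefore lies between $\lambda_u$ and $\lambda_u+\widetilde O(\sqrt{\lambda_u+z_u})$. The AM–GM inequality gives (4).

With two passes, take $\ell_u=\lfloor\phi n/2\rfloor$ throughout and set $J_u^-=J_u^+$. Obtain $Y_u^-$ from an independently flipped graph. The paddings of all rounds can be drawn in advance, so these queries form a nonadaptive first pass. Each of its answers is used only in its own round.

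A padding pair now contributes the difference of two independent flips of one bit. This difference has mean zero and variance at most $2p_u$. Since $p_un=\widetilde O(1)$, Bernstein's inequality gives $|\hat\lambda_u-\lambda_u|\le\eta\lambda_u+b$ for a known $b=\widetilde O(1)$. Take $\bar\lambda_u=(\hat\lambda_u+b)/(1-\eta)$. ∎

**Choice of rates.** Given a parameter $\alpha\ge1$, set

$$\tau=\alpha\max\{\Phi_r(n,\alpha),\nu\},\qquad b_i=\alpha\tau(\alpha\tau^3)^i,\qquad \ell_i=\big\lfloor\min\{b_i/\tau^2,\ \phi n/2\}\big\rfloor .$$

Then $b_r\ge n$, and $\ell_1,\dots,\ell_r$ lie in the allowed range. A center $u$ uses the least $i\ge1$ with $s_u\le b_i$. For this index, $s_u/\ell_i=\widetilde O(\tau^2)$ and $\ell_i\le\alpha\tau b_{i-1}\le\alpha\tau\max\{s_u,\alpha\tau\}$. Hence

$$z_u\le\widetilde O(\tau^2)+\alpha\tau\max\{s_u,\alpha\tau\}\,\deg_G(u)/n.\tag{6}$$

For the rest of the section we assume that (3)–(5) hold.

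### 5.2 Ratios close to one

Choose the rates with parameter $\alpha=1$, so that $\tau=\widetilde O(n^{1/(3r+1)})$. Let

$$f(y)=\frac1{1+e^{-\eta y}},\qquad D=\lceil L/\eta\rceil,\qquad m=\lceil2L/\eta\rceil .$$

The function $f$ is increasing and satisfies $f(y)+f(-y)=1$, $f(y+1)\le e^\eta f(y)$ and $f(-D)\le1/n$.

> **Algorithm 1.**
> 1. For each guess $g=(1+\eta)^i\le n$, $i\ge0$:
>    - Give every vertex level $h_u=0$, and run $mD$ rounds.
>    - In each round use $x_{uw}=f(h_w-h_u)$. Then simultaneously raise by one the level of every $u$ with $\bar\lambda_u>g$.
>    - The guess *succeeds* if some vertex reaches level $mD$.
> 2. If no guess succeeds, output $V$.
> 3. For the largest successful guess, let $U_j=\{u:h_u\ge jD\}$. Find $j\in[m]$ with $|U_{j-1}|\le(1+\eta)|U_j|$, and output $U_{j-1}$.

Such a $j$ exists because $U_m\ne\emptyset$ and $(1+\eta)^m>n$. The algorithm uses $O(L^3/\eta^3)\le T$ rounds.

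**Lemma 14.** *Algorithm 1 outputs a set of density at least $(1-O(\eta))\rho^*-\widetilde O(\tau)$. With the two-pass estimates, the additive term is $\widetilde O(1)$.*

*Proof.* Suppose the guess $g$ fails. Then each vertex $u$ has a last round in which it does not rise, and in that round $\lambda_u\le g$. The weights $x_{uw}$ grow by a factor of at most $e^\eta$ at the end of that round, and never grow afterwards. Under the final weights, every vertex thus has weighted degree at most $e^\eta g$ in $G_\infty$. Since $x_{uw}+x_{wu}=1$, it follows that $\rho'\le e^\eta g$.

If $\rho'\le e^\eta$, the lemma follows from (3). Otherwise the largest successful guess satisfies $g\ge e^{-2\eta}\rho'$. For each $u\in U_j$, let $\lambda_u,s_u,z_u$ refer to the last round of this guess in which $u$ rose. Then

$$g<(1+3\eta)\lambda_u+\widetilde O(\sqrt{z_u}).\tag{7}$$

In that round $u$ had level at least $jD-1$. Its weight to each vertex outside $U_{j-1}$ was therefore at most $1/n$, and $s_u\le|U_{j-1}|+1\le3|U_j|$. The final weights at $u$ are at least $e^{-\eta}$ times its weights in that round. Consequently,

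$$\sum_{u\in U_j}\lambda_u\le e^\eta|E(U_{j-1})|+|U_j|.$$

By (6) and $\sum_u\deg_G(u)/n=2\rho(V)$, the average of $z_u$ over $U_j$ is $\widetilde O(\tau^2+\tau\rho(V))$. Averaging (7) and using concavity of the square root gives

$$g\le(1+O(\eta))\rho(U_{j-1})+\widetilde O\big(\tau+\sqrt{\tau\rho(V)}\big).$$

The last term is at most $\eta\rho^*+\widetilde O(\tau)$, and (3) completes the proof. With the two-pass estimates, that term is $\widetilde O(1)$. ∎

### 5.3 Large ratios

Now choose the rates with a general parameter $\alpha\ge1$. A large ratio permits us to stop peeling early.

> **Algorithm 2.**
> 1. If $n\le2\alpha\tau$, output $V$. Otherwise set $S_1=V$.
> 2. In round $t$, use centers $S_t$ and weights $x_{uw}=\mathbf 1[w\in S_t]$. Record $\hat\rho_t=\sum_{u\in S_t}\hat\lambda_u/(2|S_t|)$.
> 3. If $|S_t|>2\alpha\tau$, obtain $S_{t+1}$ by deleting the $\lfloor|S_t|/2\rfloor$ vertices with smallest $\bar\lambda_u$, and return to step 2.
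> 4. Output the set $S_t$ with largest $\hat\rho_t$.

**Lemma 15.** *Algorithm 2 outputs a $(20\alpha,\widetilde O(\tau/\alpha))$-approximation.*

*Proof.* A set of density $x$ has at least $2x$ vertices, and hence at least $2x^2$ edges. If $n\le2\alpha\tau$, this gives $\rho^*\le\sqrt{\alpha\tau\rho(V)}\le\alpha\rho(V)+\tau$, as required. Otherwise $|S_t|\ge\alpha\tau$ in every round.

Let $\rho_t\le\rho(S_t)$ be the density of $S_t$ in $G_t$, and let $\sigma=\max_t\rho_t\ge\rho(V)$. By (6), the average of $z_u$ over $S_t$ is at most $\widetilde O(\tau^2)+2\alpha\tau\sigma$. By (5),

$$|\hat\rho_t-\rho_t|\le\widetilde O\big(\sqrt{\sigma+\tau/\alpha}\big)\le\sigma/4+\widetilde O(\tau/\alpha).$$

So the output has density at least $\sigma/2-\widetilde O(\tau/\alpha)$.

By (4), the values $\bar\lambda_u$ are nonnegative, and their average over $S_t$ is at most

$$2(1+3\eta)\sigma+\widetilde O\big(\tau+\sqrt{\alpha\tau\sigma}\big)\le4\alpha\sigma+\widetilde O(\tau).$$

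Every deleted vertex has $\bar\lambda_u$ at most twice this average.

Let $S^*$ be a densest set of $G_\infty$. Each of its vertices has at least $\rho'$ neighbors inside it in $G_\infty$. If the algorithm ever deletes a vertex of $S^*$, the first such deletion shows that

$$\rho'\le8\alpha\sigma+\widetilde O(\tau).$$

Otherwise the last set contains at least $2\rho'^2$ edges of $G_\infty$ on at most $2\alpha\tau$ vertices. Then $\rho'\le\sqrt{\alpha\tau\sigma}\le\alpha\sigma+\tau$.

In both cases the output has density at least $\rho'/(16\alpha)-\widetilde O(\tau/\alpha)$. The lemma follows from (3), since $1-2\eta\ge4/5$. ∎

*Proof of Theorems 11 and 12.* Changing $\alpha$ by a factor of at most $20$ changes $\Phi_r$ by a factor of at most $20^{3/2}$. For $\alpha\le20$, use Lemma 14 with $\eta$ reduced by a constant factor. For $\alpha>20$, use Lemma 15 with parameter $\alpha/20$. Each unordered pair is read at most once, which gives privacy. This proves Theorem 11.

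Theorem 12 follows from the two-pass case of Lemma 14 and sequential composition of the two passes. ∎

## Conclusion and Future Work

For ratios bounded away from one, we have determined the additive error of disjoint-star algorithms for densest subgraph up to polylogarithmic factors, until that error becomes polylogarithmic. The case $\alpha=1$ remains open. Theorem 8 applies to it, but our algorithms do not, and we do not know whether any constant number of passes gives polylogarithmic error. Our lower bound also assumes that the rates are fixed before the graph is seen. It would be interesting to know how much is gained by choosing each new rate from the earlier answers.

## References

[1] V. Cohen-Addad, A. Epasto, H. Kaplan, H. Komlós, S. Lattanzi. An efficient private algorithm for community detection. arXiv:2606.14540, 2026.

[2] D. Nguyen, A. Vullikanti. Differentially private densest subgraph detection. ICML 2021.

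[3] A. Farhadi, M. Hajiaghayi, E. Shi. Differentially private densest subgraph. AISTATS 2022.

[4] L. Dhulipala, Q. Liu, S. Raskhodnikova, J. Shi, J. Shun, S. Yu. Differential privacy from locally adjustable graph algorithms: $k$-core decomposition, low out-degree ordering, and densest subgraphs. FOCS 2022.

[5] M. Dinitz, S. Kale, S. Lattanzi, S. Vassilvitskii. Almost tight bounds for differentially private densest subgraph. arXiv:2308.10316.

[6] The hardness of private release via witness recovery. arXiv:2612.44335.

[7] M. Henzinger, A. R. Sricharan, L. Zhu. Tighter bounds for local differentially private core decomposition and densest subgraph. arXiv preprint, 2024.

[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.

[9] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.

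[10] J. Whitehouse, A. Ramdas, R. Rogers, Z. S. Wu. Fully adaptive composition in differential privacy. ICML 2023.

[11] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

[12] S. Agrawal, M. Zadimoghaddam, V. Mirrokni. Proportional allocation: simple, distributed, and diverse matching with high entropy. ICML 2018.

[13] B. Bahmani, R. Kumar, S. Vassilvitskii. Densest subgraph in streaming and MapReduce. PVLDB 5(5), 2012.

[14] A. McGregor, D. Tench, S. Vorotnikova, H. Vu. Densest subgraph in dynamic graph streams. MFCS 2015.

[15] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.

[16] J. Murtagh, S. Vadhan. The complexity of computing the optimal composition of differential privacy. TCC 2016.

## Appendix A. Proof of Lemma 4

Once a prefix has no extension in $\mathcal E$, let both processes emit dummy symbols and set $\kappa=0$. This preserves $P(\mathcal E)$ and $Q(\mathcal E)$, and makes $\sum\kappa^2\le L^{-2}$ hold on every path.

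By Lemma 3, the term after a prefix $y$ can be generated as $\Psi_y(\mathsf{RR}_{e^{\kappa(y)},\xi}(x))$, with $x=1$ for $P$ and $x=0$ for $Q$. In both processes, the probability of no leak is $c=(1-\xi)^t\ge1-t\xi$. Let $P',Q'$ be the processes conditioned on no leak, with the $\mathsf{RR}$ outputs also recorded.

The log-likelihood ratio $\ln(P'/Q')$ is a sum of increments $\pm\kappa(y)$. Under $P'$, an increment has conditional mean $\kappa\tanh(\kappa/2)\le\kappa^2/2$. These means total at most $1/2$. By the Azuma–Hoeffding inequality with predictable ranges, the log-likelihood ratio exceeds $1$ with probability at most $e^{-L^2/8}$. Therefore

$$P(\mathcal E)\le t\xi+cP'(\mathcal E)\le t\xi+e^{-L^2/8}+e\,cQ'(\mathcal E)\le t\xi+e^{-L^2/8}+e\,Q(\mathcal E).\qquad∎$$

## Appendix B. Proof of Lemma 5

After conditioning on $(W,W')$, it suffices to compare $Z$ with $Z+1$. If $\theta M<1$, the additive term exceeds $1$ and there is nothing to prove. Otherwise a Chernoff bound gives

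$$\Pr\big[|Z-M|>\theta M-1\big]\le2e^{-(\theta M-1)^2/(3M)}\le4e^{-\theta^2M/3}.$$

Outside this event, a value $z$ taken by $Z$ or by $Z+1$ has both $z$ and $z-1$ in $[(1-\theta)M,(1+\theta)M]$. Since $N-M\ge M$, for such $z$ we have

$$\frac{\Pr[Z=z]}{\Pr[Z+1=z]}=\frac Mz\cdot\frac{N-z+1}{N-M}\in\left[\frac{1-\theta}{1+\theta},\ \frac{1+\theta}{1-\theta}\right].$$

Summing over the values in any event proves closeness in both directions. The case of $-Z$ follows by negation. ∎
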